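# FOLD-OVER RANDOMIZED TRUST REGION METHOD (FORT) - DIMENSION-FREE SEARCH FOR STATIONARY POINTS OF SMOOTH NOISY RESPONSES ON A BOX UNDER SQUARE-SUMMABLE EFFECTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Factor screening is the usual way to extend response surface methodology to problems with many factors. However, identifying even one important factor among $p$ takes order $\log p$ noisy runs, and the important factors may change as the search moves. This paper shows that a stationary point can be found without identifying them. We consider nonconvex responses on $[0,1]^p$ with a bounded Lipschitz gradient, observed with normal noise of bounded, location-dependent variance. Suppose that at each point the gradient is within Euclidean distance $\varepsilon$ of a vector with at most $s$ nonzero entries. The Fold-Over Randomized Trust region method (FORT) then attains a mean-square projected gradient $O(\varepsilon^2)$ in $O(s^2\Delta\,\varepsilon^{-6}\log(s/\varepsilon))$ runs, where $\Delta=O(s)$ is a measure of the initial gap. The bound does not depend on $p$. When the $j$th largest partial derivative is everywhere at most $a_j$ in magnitude, convergence uniformly in $p$ is possible if and only if $\sum_j a_j^2<\infty$. We also prove that order $s^2\varepsilon^{-4}$ runs are necessary.

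## 1 INTRODUCTION

This paper asks how many simulation runs are needed to find a stationary point when the number of factors is very large. Chang, Hong, and Wan (2007) introduced STRONG, which uses a trust region to automate response surface methodology (RSM) and make it converge. They suggested that suitable designs and screening experiments could make it efficient in high dimension. We determine which decay of the factor effects makes the cost independent of the dimension.

We code each factor to the unit interval and consider

$$\min_{x\in[0,1]^p} g(x). \tag{1}$$

A run at $x$ returns $G(x)=g(x)+\xi_x$. As in STRONG, we assume that:

1. $\xi_x\sim N(0,\sigma_x^2)$, drawn afresh at each run, and
2. $\sigma_x$ is an unknown measurable function bounded by $\sigma$.

The goal is a point with a small projected gradient.

Screening rests on the belief that a few effects are large and the rest are small. For a nonlinear response this belief is local. It says that the ranked partial derivatives at each point lie below a decreasing sequence $a_1,a_2,\dots$, with a ranking that depends on the point. For responses with a bounded Lipschitz gradient, we prove three things.

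1. If $\sum a_j^2<\infty$, any accuracy is attainable with a number of runs that does not depend on $p$. If the gradient is bounded in $\ell_q$ for some $q<2$, that number is polynomial in the inverse accuracy.
2. If $\sum a_j^2=\infty$ and noise is present, no method has such a guarantee.
3. Screening needs order $\log p$ noisy runs even when only one factor matters. For large $p$, the search can therefore finish before any method could name that factor.

Section 2 reviews related work. Section 3 presents FORT and states the theorems, which are proved in section 4. Section 5 discusses what remains open.

## 2 FACTOR SCREENING AND SAMPLING METHODS

### 2.1 Screening and Sparse Gradient Estimation

Sequential bifurcation screens factors under a low-order polynomial model (Wan, Ankenman, and Nelson 2006). STRONG was developed further by Chang, Hong, and Wan (2013) and combined with screening by Chang, Li, and Wan (2014). In fixed dimension, stochastic trust region methods with independent noise attain $\tilde O(\varepsilon^{-6})$ runs (Ha, Shashaani, and Pasupathy 2025).

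The closest results estimate a sparse gradient by compressed sensing. Wang et al. (2018) obtain polylogarithmic dependence on $p$ for noisy convex problems. They assume exactly sparse gradients and a bound on the sum of the absolute Hessian entries, and they ask whether $\ell_1$ bounds could replace exact sparsity.

Cai et al. (2022a) use the same Hessian assumption. They treat compressible gradients for convex problems and exactly sparse gradients for nonconvex ones. Their bounds contain $\log p$ and hold down to an accuracy set by bounded adversarial noise. They also observe that the analysis of Balasubramanian and Ghadimi (2018) requires a fixed support. Cai et al. (2022b) recover gradients from one-bit comparisons. Qiu and Tong (2024) and Grapiglia and McKenzie (2025) treat noiseless evaluations.

Dimension-free bounds are known under control of the Hessian trace, with exact values or common random numbers (Malladi et al. 2023, Yue et al. 2023). Decay of the gradient gives neither kind of Hessian control. For example, $-p^{-2}\sum_i\cos(px_i)$ has $\|\nabla g\|_1\le1$ and Hessian norm at most one, but its Hessian at the origin is the $p\times p$ identity.

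### 2.2 Sampling Methods

FORT perturbs all factors at once, as in Spall (1992). It lets evaluation noise act as a temperature, as in Ball, Fink, and Bowler (2003). Proposals that preserve a reference measure are a known route to dimension-free sampling (Cotter et al. 2013).

Our analysis also borrows two ideas from sampling theory. Entropy dissipation can measure stationarity (Balasubramanian et al. 2022, Chewi et al. 2023). A sampler can be analyzed by conditioning on a random neighborhood of its current state (Chen et al. 2022).

### 2.3 Comparisons of FORT and Screening Methods

1. Screening methods identify important factors or estimate the gradient. FORT does neither.
2. Screening methods hold unimportant factors fixed. FORT keeps them nearly uniformly scattered, so their combined influence is about the same at the iterate and at the design points.
3. STRONG samples inside its trust region. FORT samples a wide region to obtain a stronger signal and takes a much shorter step.
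4. STRONG tests for a reduction of $g$. Progress in FORT is measured by the relative entropy of the law of its iterate with respect to a Gibbs law.
5. The results of section 2.1 start from a prescribed point, usually in $\mathbb R^p$. FORT needs a box and a random start.

## 3 FOLD-OVER RANDOMIZED TRUST REGION METHOD

Vector norms without a subscript are Euclidean.

**Assumption 1.** *The response is continuously differentiable on $[0,1]^p$, with $\|\nabla g(x)\|\le\alpha$ and $\|\nabla g(x)-\nabla g(y)\|\le L\|x-y\|$, where $\alpha,L>0$.*

**Assumption 2.** *At every point, the $j$th largest of $|\partial_1g|,\dots,|\partial_pg|$ is at most $a_j$, where $a_1\ge a_2\ge\dots\ge0$.*

Assumption 1 holds throughout. Assumption 2 is used only where it is mentioned.

**Definition 1.** *The tail $\tau_s$ is the supremum over $x$ of the norm of $\nabla g(x)$ after its $s$ entries of largest magnitude are deleted. Thus $\tau_s=0$ for $s\ge p$.*

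**Definition 2.** *Let $\Pi$ be projection onto $[0,1]^p$. The stationarity measure is*

$$\chi(x)=L\,\|x-\Pi(x-\nabla g(x)/L)\|=\Big(\sum_i\min\{|\partial_ig(x)|,\,Ld_i(x)\}^2\Big)^{1/2},$$

*where $d_i(x)=x_i$ if $\partial_ig(x)\ge0$, and $d_i(x)=1-x_i$ otherwise.*

This measure vanishes exactly at the Karush-Kuhn-Tucker points of (1). It is at most $\alpha$ and is nondecreasing in $L$.

### 3.1 Region Construction

Choose a positive integer $J\ge L/\alpha$ and set

$$\ell=\frac1J,\qquad \theta=L\ell,\qquad V=4\sigma\sqrt{\log(2\alpha/\theta)}+\frac{\alpha^2}{L}. \tag{2}$$

Let $m$ be the least even integer with $m\ge V/(L\ell^2)$, and set

$$\eta=\ell/m,\qquad B=mL\ell^2/c_0. \tag{3}$$

Here $c_0\in(0,1]$ is a small absolute constant fixed in section 4. Since $\theta\le\alpha$, we have $V/(L\ell^2)\ge1$, and hence $V\le B\le3V/c_0$.

Divide the range of each factor into $M=Jm$ intervals of length $\eta$, called *levels*. A state $K\in\{1,\dots,M\}^p$ specifies a cube of side $\eta$, called its *cell*. Group the levels of each factor into $J$ consecutive blocks of $m$.

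**Definition 3.** *The sampling region $S$ is the product of the blocks that contain $K_1,\dots,K_p$. It is a cube of side $\ell$.*

**Definition 4.** *The trust region is $T=\prod_iT_i$, where $T_i=\{K_i,K_i\pm1\}\cap\{1,\dots,M\}$ and the signs are independent fair coin tosses. Factor $i$ is free if $T_i$ has two levels.*

### 3.2 Comparison Scheme

Draw $Y$ uniformly from the cube $S$. Let $Y'$ be its fold-over, that is, its reflection through the center of $S$. Run the simulation once at each point, and draw $Z$ uniformly from $[-B,B]$. The *winner* is $Y$ if $G(Y)-G(Y')<Z$, and $Y'$ otherwise.

### 3.3 Main Algorithm

1. Given $J$ and an iteration count $N$, draw $K^0$ uniformly from all states. Set $n=0$.
2. Form the sampling region $S$ and a fresh trust region $T$ for $K^n$.
3. Find the winner $W$ of one comparison in $S$.
4. For each free factor, let $K_i^{n+1}$ be the upper level of $T_i$ if $W_i$ is in the upper half of $S_i$, and the lower level otherwise. Keep the other factors at their current levels.
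5. Increase $n$ by one, and return to step 2 if $n<N$.
6. Choose one of $K^0,\dots,K^{N-1}$ uniformly and return a uniform point $\widehat X$ of its cell.

The algorithm uses $2N$ runs, all inside the box, and $O(p)$ arithmetic operations per iteration.

### 3.4 Automated Algorithm

When no bounds are known, proceed in stages $t=1,2,\dots$. Stage $t$ runs the main algorithm with each of $\alpha,L,\sigma$ replaced by $t$, with $J=2^t$, and with $N$ given by (6) below. It uses $O(t\,64^t)$ runs. Call its output $\widehat X_t$.

### 3.5 Theoretical Performance

Let $\bar g$ be the average of $g$ over $[0,1]^p$ and $g^*$ its minimum. The letter $C$ denotes absolute constants.

**Theorem 1.** *Under Assumption 1, for every $p$, $N$ and integer $s\ge1$, the main algorithm satisfies*

$$E\chi(\widehat X)^2\le C\Big(\tau_s^2+s\theta^2+\frac{V^2L^3\Delta_s}{N\theta^4}\Big),\qquad \Delta_s=\min\Big\{\bar g-g^*,\ \alpha\sqrt s+\frac{L\tau_s^2}{\theta^2}\Big\}. \tag{4}$$

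**Theorem 2.** *Let Assumption 1 hold.*

*(a) Suppose that $\varepsilon>0$, $\tau_s\le\varepsilon\le\min\{\alpha,L\}$ and $\Delta\ge\min\{\bar g-g^*,\ \alpha\sqrt s+4sL\}$, with $\Delta>0$. Then $E\chi(\widehat X)^2\le C\varepsilon^2$ for*

$$J=\lceil L\sqrt s/\varepsilon\rceil,\qquad N=\lceil s^2V^2L^3\Delta/\varepsilon^6\rceil. \tag{5}$$

*(b) For any admissible $J$, the choice*

$$N=\lceil V^2L^3(\alpha+L)/\theta^6\rceil \tag{6}$$

*gives $E\chi(\widehat X)^2\le C\min_{s\ge1}(\tau_s^2+s\theta^2)$. Under Assumption 2, this is at most $C\big(\theta^2+\sum_{j\le p}\min\{a_j^2,\theta^2\}\big)$.*

*(c) The automated algorithm satisfies $\chi(\widehat X_t)\to0$ with probability one. Under Assumption 2 with $\sum_ja_j^2<\infty$, it also satisfies $E\chi(\widehat X_t)^2\to0$ uniformly over $p$ and $g$.*

Fix $\alpha,L,\sigma>0$ and the sequence $(a_j)$. Let $R(n,p)$ be the minimax value of $E\chi(\widehat X)^2$ over adaptive randomized methods with at most $n$ runs. The worst case is taken over the responses allowed by Assumptions 1 and 2 and the noise allowed in section 1.

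**Theorem 3.** *With $\vartheta=\min\{L,(\sigma^2L^2/n)^{1/4}\}$,*

$$R(n,p)\ge\frac3{32}\min\Big\{\alpha^2,\ \sum_{j\le p}\min\{a_j^2,\vartheta^2\}\Big\}. \tag{7}$$

*Moreover, $\sup_pR(n,p)\to0$ as $n\to\infty$ if and only if $\sum_ja_j^2<\infty$.*

**Theorem 4.** *Let $g(x)=\alpha x_i$ for an unknown $i$, with noise variance $\sigma^2>0$. Suppose a method uses at most $n$ runs and returns a list of at most $k$ factors. If the list contains $i$ with probability at least $1/2$ for every $i$, then $n\ge(\sigma/\alpha)^2\log(p/(4k))$.*

Theorem 1 is the main result. Theorem 2(b) shows that the sparsity need not be known. Its bound has the form of the ideal risk of Donoho and Johnstone (1994), without the factor $\log p$ that arises in estimation. Theorem 3 gives the exact condition on $(a_j)$, and Theorem 4 separates optimization from screening.

The following cases treat $\alpha,L,\sigma$ as positive constants and $\varepsilon$ as small. The notation $\tilde O$ hides one factor $\log(s/\varepsilon)$ and nothing that depends on $p$.

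**Case 1:** At most $s$ partial derivatives are nonzero at each point. Then $\tilde O(s^2\Delta\varepsilon^{-6})$ runs suffice, and one may take $\Delta\le\alpha\sqrt s$. By (7), order $s^2\varepsilon^{-4}$ runs are necessary.

**Case 2:** $\|\nabla g\|_1\le\alpha$ everywhere. Then $\tau_s\le\alpha/\sqrt s$ and $\bar g-g^*\le\alpha$, so $\tilde O(\varepsilon^{-10})$ runs suffice. This answers the version of the question of Wang et al. (2018) for stationary points on a box, without convexity or Hessian sparsity.

**Case 3:** $\|\nabla g\|_q\le\alpha$ everywhere, with $1<q<2$. Then $\tau_s\le\alpha s^{1/2-1/q}$, so $\tilde O(\varepsilon^{-12/(2-q)})$ runs suffice. At $q=2$ no dimension-free bound exists, by (7) with $a_j=\alpha$.

## 4 PROOFS

Fix $s$ and put

$$\kappa^2=\tau_s^2+s\theta^2,\qquad \beta=\frac mB=\frac{c_0}{L\ell^2},\qquad \lambda=\beta\eta=\frac{\ell}{B}.$$

Since $\chi\le\alpha$, we may assume $\kappa\le\alpha$ in proving Theorem 1. The bound $B\ge\alpha^2/L$ gives $\lambda\alpha\le\theta/\alpha$. We will use

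$$\lambda\alpha\le1,\qquad(\lambda\alpha)^2\le\lambda\kappa,\qquad\theta m\lambda=\theta\beta\ell=c_0,\qquad L\eta\lambda\le c_0. \tag{8}$$

The sign $\lesssim$ hides an absolute constant that does not depend on $c_0$.

From now on, a *box* is a product of sets of consecutive levels. We identify it with the union of its cells. A law on states is identified with the continuous law obtained by drawing a uniform point in the cell. This preserves relative entropy, written $\mathrm{KL}$.

Let $\hat g(k)$ be the average of $g$ over the cell of $k$. For a box $A$, we use three laws on $A$:

$$u_A\ \text{uniform},\qquad \pi_A(k)\propto e^{-\beta\hat g(k)},\qquad \nu_{A,v}(k)\propto e^{-\lambda\langle v,k\rangle}.$$

We write $u$ and $\pi$ when $A$ is the whole cube. Let $v_A$ be the average of $\nabla g$ over $A$.

If the sides of $A$ have length at most $w$, then $u_A$ is a $w$-Lipschitz image of a standard normal law. The Gaussian Poincaré and concentration inequalities (Bakry, Gentil, and Ledoux 2014) and the inequality of Talagrand (1996) therefore give

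$$\operatorname{Var}f\le w^2E\|\nabla f\|^2,\qquad Ee^{t(f-Ef)}\le e^{t^2w^2\mathrm{Lip}(f)^2/2},\qquad W_2^2(\mu,u_A)\le2w^2\,\mathrm{KL}(\mu\|u_A). \tag{9}$$

Here $f$ is Lipschitz, expectations are under $u_A$, and $W_2$ is the quadratic Wasserstein distance. We also use

$$\mathrm{KL}(\mu\|\nu)\le2\,\mathrm{KL}(\mu\|\nu')+\log E_{\nu'}(\nu'/\nu). \tag{10}$$

This follows by applying $E_\mu f\le\mathrm{KL}(\mu\|\nu')+\log E_{\nu'}e^f$ to $f=\log(\nu'/\nu)$.

### 4.1 Local Linear Models

A cube of side $\ell$ has diameter $\ell\sqrt p$, so Taylor's theorem gives no useful bound on it. The first lemma shows that the gradient is nevertheless nearly constant in mean square.

**Lemma 1.** *Let $A$ have sides at most $\ell$. For every law $\mu$ on $A$,*

$$E_\mu\|\nabla g-v_A\|^2\lesssim\kappa^2+L^2W_2^2(\mu,u_A). \tag{11}$$

*There is also a set $I_A$ of at most $s$ factors outside which $v_A$ has norm at most $4\kappa$.*

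*Proof.* Let $t=\kappa/\sqrt s$ and $\psi_i=\operatorname{sign}(\partial_ig)(|\partial_ig|-t)_+$. At each point, at most $s+\tau_s^2/t^2\le2s$ of the $\psi_i$ are nonzero. Also $\|\nabla g-\psi\|^2\le st^2+\tau_s^2\le2\kappa^2$.

Each $\psi_i$ is $L$-Lipschitz, and its gradient vanishes almost everywhere on its zero set. Hence $\sum_i\|\nabla\psi_i\|^2\le2sL^2$ almost everywhere. By (9), $\sum_i\operatorname{Var}\psi_i\le2s\theta^2\le2\kappa^2$. Therefore $E_{u_A}\|\nabla g-v_A\|^2\le8\kappa^2$.

An optimal coupling of $\mu$ and $u_A$ now gives (11). Finally, some $x\in A$ has $\|\nabla g(x)-v_A\|\le\sqrt8\,\kappa$. Let $I_A$ index the $s$ entries of $\nabla g(x)$ of largest magnitude. ∎

**Lemma 2.** *Let $A$ have at most two levels per side, and let $\|v\|\le\alpha$. Put $l_v(k)=-\lambda\langle v,k-E_{u_A}k\rangle$, and let $\|\cdot\|_r$ denote the $L^r(u_A)$ norm. For every law $\mu$ on $A$, and every probability density $q\le2$ relative to $u_A$,*

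$$\mathrm{KL}(q\|\pi_A)\lesssim\|q-1-l_v\|_2^2+\lambda^2(\kappa^2+\|v-v_A\|^2), \tag{12}$$

$$\mathrm{KL}(\mu\|\nu_{A,v})\lesssim\mathrm{KL}(\mu\|\pi_A)+\lambda^2(\kappa^2+\|v-v_A\|^2), \tag{13}$$

$$E_\mu\|\nabla g-v_A\|^2\lesssim\kappa^2+c_0^2\lambda^{-2}\,\mathrm{KL}(\mu\|\pi_A). \tag{14}$$

*Proof.* Write $\zeta=\lambda\alpha\le1$. Consider a centered function $f$ with $Ee^{tf}\le e^{2t^2\zeta^2}$ for all real $t$, and let $P_f=e^f/Ee^f$. Then $\|f\|_8\lesssim\zeta$, $\|e^{|f|}\|_8\lesssim1$ and $0\le Ee^f-1\lesssim\zeta^2$. Since $|e^f-1-f|\le f^2e^{|f|}$,

$$\|P_f-1-f\|_2\lesssim\zeta^2. \tag{15}$$

For any density $q$ with $\|q\|_8\lesssim1$, we also have

$$E\frac{(q-P_f)^2}{P_f}\lesssim\|q-P_f\|_2^2+\zeta^4. \tag{16}$$

Indeed, $1/P_f\lesssim1$ on $\{f\ge-1\}$. By Hölder's inequality, the complement contributes at most $\|q-P_f\|_8^2\,\|1/P_f\|_4\,\Pr(f<-1)^{1/2}\lesssim\zeta^4$.

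Let $f_A=-\beta(\hat g-E_{u_A}\hat g)$. By (9) with $w=2\eta$ and Jensen's inequality, both $f_A$ and $l_v$ meet the conditions on $f$. The densities of $\pi_A$ and $\nu_{A,v}$ are $P_{f_A}$ and $P_{l_v}$. Jensen's inequality, (9) and Lemma 1 give

$$\|f_A-l_v\|_2^2\le\beta^2\operatorname{Var}(g-\langle v,\cdot\rangle)\lesssim\lambda^2(\kappa^2+\|v-v_A\|^2). \tag{17}$$

Recall from (8) that $\zeta^4\le\lambda^2\kappa^2$. The left side of (16) bounds $\mathrm{KL}(q\|P_f)$. Taking $f=f_A$ and using (15) and (17) proves (12). Taking $f=l_v$ and $q=P_{f_A}$ in (16) bounds the last term of (10) with $\nu'=\pi_A$, which proves (13).

With $v=0$, (13) gives $\mathrm{KL}(\mu\|u_A)\lesssim\mathrm{KL}(\mu\|\pi_A)+1$. By (9) and (11), the left side of (14) is then $\lesssim\kappa^2+L^2\eta^2(\mathrm{KL}(\mu\|\pi_A)+1)$. Now use $L\eta\le\kappa$ and $L\eta\le c_0/\lambda$. ∎

**Lemma 3.** *Given the current state and $T$, the next state has a density $q\le2$ relative to $u_T$, and $\|q-1-l_{v_S}\|_{L^2(u_T)}\lesssim\lambda\kappa$.*

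*Proof.* Let $o$ be the center of $S$, and put $y'=2o-y$ and $h(y)=g(y)-g(y')$. Let $\operatorname{clip}$ denote truncation to $[-1,1]$, and define

$$\varphi(y)=E\operatorname{clip}\big((h(y)+\xi)/B\big),\qquad\xi\sim N(0,\sigma_y^2+\sigma_{y'}^2).$$

Given $Y=y$, the point $y$ wins with probability $(1-\varphi(y))/2$. Since $\varphi(y')=-\varphi(y)$, the winner has density $1-\varphi\le2$ relative to $u_S$.

For fixed $y$, the function $t\mapsto B\,E\operatorname{clip}((t+\xi)/B)$ vanishes at zero and has derivative $\Pr(|t+\xi|<B)$. By (2), $\Pr(|\xi|\ge B/2)\le\theta/\alpha$. Treating $|h|\le B/2$ and $|h|>B/2$ separately gives

$$|B\varphi-h|\le(\theta/\alpha)|h|+2h^2/B.$$

The function $h$ is centered and $2\alpha$-Lipschitz, so (9) gives $\|h\|_{L^4(u_S)}\lesssim\ell\alpha$. Since $\alpha^2/B\le L$, we obtain $\|B\varphi-h\|_{L^2(u_S)}\lesssim\ell\theta$.

Applying (9) and Lemma 1 to $g-\langle v_S,\cdot\rangle$ gives $\|h-2\langle v_S,\cdot-o\rangle\|_{L^2(u_S)}\lesssim\ell\kappa$. Thus

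$$\|\varphi-2\langle v_S,\cdot-o\rangle/B\|_{L^2(u_S)}\lesssim\lambda\kappa.$$

Now take the conditional expectation under $u_S$ given the signs $z_i$ of $y_i-o_i$ for the free factors. This turns $\varphi$ into $1-q$. It turns the linear term into $(\lambda/2)\sum_{i\text{ free}}v_{S,i}z_i=-l_{v_S}$. Conditional expectation does not increase the $L^2$ norm. ∎

### 4.2 From the Trust Region to the Sampling Region

Lemma 3 says that the step follows $v_S$. We must show that $v_S$ is close to the gradient at the iterate, although the iterate is not uniform in $S$.

**Lemma 4.** *Let $A$ have at most $m$ levels per side, and let $\|v\|\le\alpha$. Draw $K$ from a law $\mu$ on $A$, form its trust region $T$, and put*

$$F=T\cap A,\qquad\Lambda(\mu)=E\,\mathrm{KL}\big(\mathrm{law}(K\mid F)\,\|\,\nu_{F,v}\big).$$

*Let $j_i$ count the levels of $A_i$ below $K_i$ if $v_i\ge0$, and above $K_i$ otherwise. Then, for every set $I$ of factors,*

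$$\mathrm{KL}(\mu\|\nu_{A,v})\le20m^2\Lambda(\mu),\qquad\lambda^2\sum_{i\in I}v_i^2E(j_i/m)^2\lesssim\frac{|I|}{m^2}+\Lambda(\mu). \tag{18}$$

*Proof.* Write $\nu=\nu_{A,v}$.

*One factor.* Index the levels by $j=0,1,\dots$ so that $\nu_j\propto e^{-\gamma j}$, where $\gamma=\lambda|v|\le1$. For adjacent levels put $r_j=\sqrt{\mu_{j+1}}-e^{-\gamma/2}\sqrt{\mu_j}$. Any laws $P,Q$ on two points satisfy

$$\mathrm{KL}(P\|Q)\ge1-\big(\sqrt{P_0Q_0}+\sqrt{P_1Q_1}\big)^2=\big(\sqrt{P_1Q_0}-\sqrt{P_0Q_1}\big)^2.$$

The event $F=\{j,j+1\}$ has probability $(\mu_j+\mu_{j+1})/2$, and $\nu_{F,v}(j)\ge1/2$. Hence $\Lambda(\mu)\ge\|r\|^2/4$.

For the second bound in (18), observe that

$$\frac{j+1}{m}\sqrt{\mu_{j+1}}\le e^{-\gamma/2}\frac jm\sqrt{\mu_j}+\frac{\sqrt{\mu_j}}m+|r_j|.$$

Taking Euclidean norms gives $(1-e^{-\gamma/2})(E(j/m)^2)^{1/2}\le1/m+\|r\|$. This suffices because $1-e^{-\gamma/2}\ge\gamma/4$.

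For the first bound, assume $r\ne0$, since otherwise $\mu=\nu$. Put $f_j=\sqrt{\mu_j/\nu_j}-\sqrt{\mu_0/\nu_0}$ and $t=m^2\|r\|^2$. Since $f_{j+1}-f_j=r_j/\sqrt{\nu_{j+1}}$, the Cauchy-Schwarz inequality gives $f_j^2\le\|r\|^2\sum_{k=1}^j\nu_k^{-1}$. Consequently,

$$f_j^2\le te^{\gamma m},\qquad E_\nu f^2\le\|r\|^2\,m\min\{m,2/\gamma\}.$$

Write $\operatorname{Ent}(H)=E_\nu H\log(H/E_\nu H)$. Then

$$\operatorname{Ent}(f^2)\le E_\nu\big[f^2\log(f^2/t)-f^2+t\big]\le\gamma m\,E_\nu f^2+t\le3t.$$

Rothaus' lemma states that $\operatorname{Ent}((f+b)^2)\le\operatorname{Ent}(f^2)+2E_\nu f^2$ for every constant $b$ (Bakry, Gentil, and Ledoux 2014, Lemma 5.1.4). Thus $\mathrm{KL}(\mu\|\nu)\le5t\le20m^2\Lambda(\mu)$.

*Many factors.* We use the standard tensorization of strong data processing inequalities (Raginsky 2016). Let $\mathsf P$ be the product kernel from $K$ to $F$. Every state in $F$ generates $F$ with the same probability, so the chain rule gives

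$$\Lambda(\mu)=\mathrm{KL}(\mu\|\nu)-\mathrm{KL}(\mu\mathsf P\|\nu\mathsf P).$$

Given $K_{<i}$, the set $F_i$ is independent of $F_{<i}$. The chain rule, convexity and the one-factor bound therefore give

$$\mathrm{KL}(\mu\mathsf P\|\nu\mathsf P)\le\sum_iE\,\mathrm{KL}\big(\mathrm{law}(F_i\mid K_{<i})\|\nu_i\mathsf P_i\big)\le\Big(1-\frac1{20m^2}\Big)\sum_iE\,\mathrm{KL}\big(\mathrm{law}(K_i\mid K_{<i})\|\nu_i\big).$$

The last sum equals $\mathrm{KL}(\mu\|\nu)$, which proves the first bound.

Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. Together with convexity, this gives $\Lambda(\mu)\ge\sum_i\Lambda(\mu_i)$ for the marginals $\mu_i$. Summing the one-factor bound over $I$ proves the second bound. ∎

Now let $K$ have any law on the whole state space. Let $T$ be its trust region and $X$ a uniform point of its cell, drawn independently given $K$. Define $d\ge0$ by

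$$\lambda^2d^2=E\,\mathrm{KL}\big(\mathrm{law}(K\mid T)\,\|\,\pi_T\big). \tag{19}$$

Applying (14) conditionally on $T$ gives

$$E\|\nabla g(X)-v_T\|^2\lesssim\kappa^2+c_0^2d^2. \tag{20}$$

**Lemma 5.** *Partition the levels of each factor into consecutive groups of at most $m$. Let $A$ be the product of the groups that contain $K$, and define $j_i$ as in Lemma 4 with $v=v_A$. If $c_0$ is a sufficiently small absolute constant, then*

$$E\|\nabla g(X)-v_A\|^2\lesssim\kappa^2+c_0^2d^2, \tag{21}$$

$$E\sum_i(v_{A,i}\,j_i/m)^2\lesssim c_0^{-2}\kappa^2+d^2. \tag{22}$$

*Proof.* Let $\delta^2$ be the left side of (21), and put $F=T\cap A$. Given $T$, the possible sets $F$ partition $T$. The chain rule, followed by convexity to remove the conditioning on $T$, gives

$$E\,\mathrm{KL}\big(\mathrm{law}(K\mid F)\|\pi_F\big)\le\lambda^2d^2.$$

By (14), $E\|\nabla g(X)-v_F\|^2\lesssim\kappa^2+d^2$.

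Let $\mu^A=\mathrm{law}(K\mid A)$ and $\bar\Lambda=E\Lambda(\mu^A)$, where $\Lambda$ is formed with $v=v_A$. The set $F$ determines $A$, so (13) gives

$$\bar\Lambda\lesssim\lambda^2\big(d^2+\kappa^2+E\|v_A-v_F\|^2\big)\lesssim\lambda^2(d^2+\kappa^2+\delta^2). \tag{23}$$

Fix $A$. Let $\tilde\mu,\tilde\nu,\tilde u$ be the marginals of $\mu^A,\nu_{A,v_A},u_A$ on the factors outside $I_A$. By (9), Jensen's inequality and Lemma 1, $\log E_{\tilde u}(\tilde\nu/\tilde u)^2\le2\beta^2\ell^2(4\kappa)^2$. Taking marginals does not increase relative entropy, so (10) and (18) give

$$\mathrm{KL}(\tilde\mu\|\tilde u)\lesssim m^2\Lambda(\mu^A)+\beta^2\ell^2\kappa^2.$$

Couple these marginals using (9), and extend the coupling to the factors in $I_A$. The extension costs at most $s\ell^2$ in squared distance. Therefore

$$L^2W_2^2(\mu^A,u_A)\lesssim s\theta^2+\theta^2m^2\Lambda(\mu^A)+c_0^2\kappa^2.$$

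Average over $A$ and use (11), (23) and (8). The result is

$$\delta^2\lesssim\kappa^2+c_0^2(d^2+\kappa^2+\delta^2).$$

Since $\delta\le2\alpha$ is finite, a small $c_0$ lets us absorb the last term. This proves (21).

For (22), the factors outside $I_A$ contribute at most $16\kappa^2$. By (18), those in $I_A$ contribute $\lesssim s/(m\lambda)^2+\bar\Lambda/\lambda^2$. The first term equals $s\theta^2/c_0^2$. The second is $\lesssim\kappa^2+d^2$ by (23) and (21). ∎

### 4.3 Proof of Theorem 1

**Step 1: one iteration.** Let $\rho_n$ be the law of $K^n$, and let $d_n$ be given by (19) for $K=K^n$. Every state in $T$ generates $T$ with probability $2^{-p}$. Thus, if the state were drawn from $\pi$, its conditional law given $T$ would be $\pi_T$.

Let $H_n$ be the relative entropy of the law of $T$ under $\rho_n$ with respect to its law under $\pi$. The chain rule gives

$$\mathrm{KL}(\rho_n\|\pi)=H_n+\lambda^2d_n^2.$$

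Next compare the law of $(T,K^{n+1})$ with the law of $(T,K)$ under $\pi$. Data processing, the chain rule and convexity give

$$\mathrm{KL}(\rho_{n+1}\|\pi)\le H_n+E\,\mathrm{KL}\big(\mathrm{law}(K^{n+1}\mid K^n,T)\|\pi_T\big).$$

By (12) and Lemma 3, the last term is $\lesssim\lambda^2(\kappa^2+E\|v_S-v_T\|^2)$. By (20), and (21) with $A=S$, it is $\lesssim\lambda^2(\kappa^2+c_0^2d_n^2)$. We now fix $c_0$ small enough that Lemma 5 holds and

$$\mathrm{KL}(\rho_{n+1}\|\pi)\le\mathrm{KL}(\rho_n\|\pi)-\tfrac12\lambda^2d_n^2+C\lambda^2\kappa^2.$$

Since $\rho_0=u$, summing gives

$$\frac1N\sum_{n<N}d_n^2\le C\kappa^2+\frac{2\,\mathrm{KL}(u\|\pi)}{N\lambda^2}. \tag{24}$$

**Step 2: the initial entropy.** The definition of $\pi$ gives

$$\mathrm{KL}(u\|\pi)=\beta(\bar g-E_\pi g)-\mathrm{KL}(\pi\|u).$$

This is at most $\beta(\bar g-g^*)$.

For a second bound, split the gradient along a segment into its $s$ largest entries and its tail. This gives $|g(x)-g(y)|\le\alpha\sqrt s+\tau_s\|x-y\|$ on the cube. With $H=\mathrm{KL}(\pi\|u)$, the transport inequality in (9) yields

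$$\mathrm{KL}(u\|\pi)\le\beta\alpha\sqrt s+\beta\tau_s\sqrt{2H}-H\le\beta\big(\alpha\sqrt s+\beta\tau_s^2/2\big).$$

Since $\beta\le L/\theta^2$, we conclude that $\mathrm{KL}(u\|\pi)\le\beta\Delta_s$. Also,

$$\beta/\lambda^2=c_0B^2L^3/\theta^4\le CV^2L^3/\theta^4. \tag{25}$$

**Step 3: stationarity.** Let $K=K^n$, and let $X$ be uniform in its cell. For a partition as in Lemma 5, define

$$\omega_i(t)=\begin{cases}t\,(K_i-\min A_i)/m,&t\ge0,\\ |t|\,(\max A_i-K_i)/m,&t<0.\end{cases}$$

This function is 1-Lipschitz, and $\omega_i(v_{A,i})=|v_{A,i}|\,j_i/m$. By (21) and (22),

$$E\sum_i\omega_i(\partial_ig(X))^2\le C(\kappa^2+d_n^2). \tag{26}$$

We apply (26) to two partitions. The first consists of the blocks of section 3.1. The second has its cuts shifted by $m/2$ levels, so that its two end groups have $m/2$ levels each.

Let $b_i$ be the number of levels in $\{1,\dots,M\}$ below $K_i$ if $\partial_ig(X)\ge0$, and above $K_i$ otherwise. There are two cases.

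- If $b_i\ge m/2$, the corresponding counts within the two groups are $b_i\bmod m$ and $(b_i-m/2)\bmod m$. One of them is at least $m/2$. For that partition, $|\partial_ig(X)|\le2\omega_i(\partial_ig(X))$.
- If $b_i<m/2$, then $X_i$ is within $\ell$ of the boundary in its descent direction. All such factors together contribute at most $\sum_i\min\{|\partial_ig(X)|,\theta\}^2\le\kappa^2$ to $\chi(X)^2$.

Hence $E\chi(X)^2\le C(\kappa^2+d_n^2)$. Averaging over $n$ and using (24), (25) and Step 2 proves (4). ∎

### 4.4 Proof of Theorem 2

(a) The choice of $J$ gives $\varepsilon/(2\sqrt s)\le\theta\le\varepsilon/\sqrt s$. Thus $J$ is admissible and $\Delta_s\le\Delta$. The three terms in (4) are at most $\varepsilon^2$, $\varepsilon^2$ and $16\varepsilon^2$.

(b) For every $s$, we have $\Delta_s\le(\alpha+L)(\tau_s^2+s\theta^2)/\theta^2$. Substituting this and (6) into (4) proves the first claim. For the second, take $s=\max\{1,\#\{j\le p:a_j>\theta\}\}$.

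(c) Once $t\ge\max\{\alpha,L,\sigma\}$, the bounds used in stage $t$ are valid. Replacing $L$ by $t$ can only increase $\chi$, so part (b) applies with $\theta=t2^{-t}$. Taking $s=p$ gives $\sum_tE\chi(\widehat X_t)^2<\infty$, which implies convergence with probability one. If $\sum a_j^2<\infty$, then $\sum_{j\ge1}\min\{a_j^2,\theta^2\}\to0$ by dominated convergence. This proves the uniform statement. ∎

### 4.5 Proofs of Theorems 3 and 4

Take the noise variance to be $\sigma^2$ everywhere. By the chain rule, the laws of an $n$-run transcript under responses $g$ and $g'$ have relative entropy at most

$$n\sup_x|g(x)-g'(x)|^2/(2\sigma^2). \tag{27}$$

*Theorem 3.* We use Assouad's method, as Shamir (2013) and Akhavan, Pontil, and Tsybakov (2020) do for convex problems. Put $b_j=(c/2)\min\{a_j,\vartheta\}$. Choose $c\in(0,1]$ so that $4\sum_{j\le p}b_j^2$ equals the minimum in (7). With $\mathsf H(t)=\int_0^t\operatorname{clip}(y)\,dy$ and $z\in\{-1,1\}^p$, define

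$$g_z(x)=\sum_{j:\,b_j>0}\frac{b_j^2}{L}\,\mathsf H\Big(\frac{L(x_j-1/2)}{b_j}-z_j\Big).$$

The gradient is $L$-Lipschitz and $|\partial_jg_z|\le b_j$, so both assumptions hold.

Given an output $\widehat X$, guess $\hat z_j=1$ if $\widehat X_j\ge1/2$, and $\hat z_j=-1$ otherwise. When the guess is wrong, $|\partial_jg_z(\widehat X)|=b_j\le L/2$ and $d_j(\widehat X)\ge1/2$. Therefore

$$\chi(\widehat X)^2\ge\sum_jb_j^2\,1\{\hat z_j\ne z_j\}.$$

Changing $z_j$ changes the response by at most $2b_j^2/L$. By (27), the two transcript laws have relative entropy at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. For uniform $z$, each guess is thus wrong with probability at least $3/8$. This proves (7).

If $\sum a_j^2=\infty$, then $\sum_j\min\{a_j^2,\vartheta^2\}=\infty$. Hence $\sup_pR(n,p)\ge3\alpha^2/32$ for every $n$. If $\sum a_j^2<\infty$, Theorem 2(b) with $J\to\infty$ gives $\sup_pR(n,p)\to0$. ∎

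*Theorem 4.* This is Fano's argument. Draw $i$ uniformly, and compare the joint law of $i$ and the transcript with their joint law under the zero response. By (27), the relative entropy is at most $n\alpha^2/(2\sigma^2)$. The list contains $i$ with probability at least $1/2$ under the first law and at most $k/p$ under the second. Data processing gives $n\alpha^2/(2\sigma^2)\ge\frac12\log(p/k)-\log2$. ∎

## 5 CONCLUDING REMARKS

For noisy responses on a box with a bounded Lipschitz gradient, square-summability of the bounds on the ranked effects is exactly the condition under which stationary points can be found at a cost independent of the dimension. FORT attains this with two runs per iteration, and its automated version needs no problem constants. It never identifies the important factors, a task whose cost must grow with $p$.

Three limitations remain. First, the optimal exponent of $\varepsilon$ is not determined. In Case 1, the upper and lower bounds differ by a logarithm and a factor of order $\Delta/\varepsilon^2$, which is the usual iteration count of gradient descent. Second, the proof uses the box and the uniform start, and it makes no claim for a prescribed start in $\mathbb R^p$. Third, the constants have not been optimized and no numerical study is reported, so the dimension at which FORT overtakes screening in practice is unknown.
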